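# What is a larger vocabulary worth? Sharp error laws for erf networks after one gradient step

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. showed that a two-layer network expresses more functions after one large gradient step when its readout is initialized from a larger vocabulary of values. We determine how far this can lower the test error. We study bias-free erf networks and odd, bounded single-index targets with a nonzero linear component. The proportional limit is taken before the vocabulary size $k$ grows. A scalar equation then gives the highest frequency that a vocabulary resolves at each nonzero value of the index.

Suppose the link is smooth except for jumps of its $m$-th derivative at finitely many nonzero points. The best error over all vocabularies, learning rates, batch ratios $\alpha_0\ge1$ and readouts is $(C_\star+o(1))k^{-(2m+1)}$, with an explicit $C_\star$, and ridge regression attains it. Unlimited width and sample ratios gain exactly a factor $2^{2m+1}$. For $m=0$ and a given $\alpha_0$, the best error is of order $k^{-1}+\alpha_0^{-1/2}$. Some restriction on the activation is necessary: after a suitable, arbitrarily small perturbation of erf, two values suffice for arbitrarily small error.

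## 1 Introduction

One large gradient step takes a two-layer network out of the kernel regime [2, 3]. Cui et al. [1] described what the network can express afterwards by modelling it as a spiked Random Features (sRF) model. If the readout is initialized with $k$ distinct values, the *letters* of a vocabulary, then each letter contributes two functions of the target direction. The error of the sRF lies between the distances from the link to a $2k$-dimensional space and to a $k$-dimensional one.

This shows that more letters can help, but not by how much. The letters and the learning rate may be tuned to the target, so the approximation problem is nonlinear and dimension counting gives no lower bound. It is also unclear which of the two distances, if either, describes the trained network.

Our **main contributions**, for the erf activation and odd bounded links, are as follows.

- **A resolution law.** One scalar equation separates the local frequencies that a vocabulary expresses from those it misses. The resulting lower bound holds for every link, uniformly over vocabularies (Result 3.1).
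- **The trained network.** We prove the lower bound for the network itself, for every readout and every batch ratio $\alpha_0\ge1$, without the sRF approximation (Result 3.2).
- **The optimal error.** For piecewise smooth links that are smooth at the origin, we find the best error with $k$ letters, including the constant. At fixed width ratio, the optimized upper bound of [1] is asymptotically exact. The optimized lower bound is smaller by $2^{2m+1}$ and is reached as the width and sample ratios diverge (Result 3.3). For a link with a jump, order $\sqrt{\alpha_0}$ letters are necessary and sufficient to reach the error floor up to a constant (Result 3.4).
- **The activation matters.** No such lower bound holds throughout a $C^N$ neighbourhood of erf. For tanh, the trained network can beat the sRF lower bound of [1] (Result 4.1).

All Results are theorems and are proved in the appendices.

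## 2 Setting, Motivation and Related Work

**Setting.** We use the protocol of [1]. The network and the target are
$$f_{W,a}(x)=\frac1{\sqrt p}\sum_{i=1}^pa_i\sigma(w_i\cdot x),\qquad y=\sigma_\star(\kappa),\qquad \kappa=\theta\cdot x,\qquad x\sim\mathcal N(0,I_d),$$
with $\|\theta\|=1$. Unless stated otherwise, $\sigma=\operatorname{erf}$. For a standard Gaussian $Z$ with density $\varphi$, set
$$h_1=\mathbb E\sigma'(Z),\quad \check h^2=\operatorname{Var}\sigma'(Z),\quad h_1^\star=\mathbb E[Z\sigma_\star(Z)],\quad h_2^\star=\mathbb E\sigma_\star(Z)^2.$$
Throughout, $\sigma_\star$ is odd and bounded and $h_1^\star>0$. The sign is a convention, since $\theta$ can be flipped. Unlabelled norms of functions are Gaussian $L^2$ norms.

The initial rows $w_i$ are independent and uniform on the unit sphere. The initial readout is $a_i^{(0)}=\tilde a_i/\sqrt p$. The deterministic numbers $\tilde a_i\in[-1,1]$ take $k$ fixed values, each on a positive limiting fraction of the neurons. Let $f_0$ be the initial network. A step of size $\eta=\bar\eta p$ on $n_0$ samples gives
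$$w_i^{(1)}=w_i+\frac{\bar\eta\tilde a_i}{n_0}\sum_{\mu=1}^{n_0}\big(y^\mu-f_0(x^\mu)\big)\sigma'(w_i\cdot x^\mu)x^\mu .$$
We measure letters by their spike strengths $u_i=\bar\eta\tilde a_ih_1h_1^\star$ and call their set $V$ the vocabulary. Every finite $V\subset\mathbb R$ arises in this way.

The ridge readout $\hat a_\lambda$ minimizes $\sum_\mu(y^\mu-f_{W^{(1)},a}(x^\mu))^2+\lambda\|a\|^2$ on $n_1$ fresh samples. We take $n_0=\lceil\alpha_0d\rceil$, $n_1=\lceil\alpha d\rceil$ and $p=\lceil\beta d\rceil$, with $\alpha_0\ge1$ and $\alpha,\beta>0$. With $R(a)=\mathbb E_x(y-f_{W^{(1)},a}(x))^2$, define
$$\epsilon^-=\liminf_{d\to\infty}\mathbb E\min_aR(a),\qquad \epsilon^+=\inf_{\lambda>0}\limsup_{d\to\infty}\mathbb ER(\hat a_\lambda).$$
Clearly $\epsilon^-\le\epsilon^+$. A lower bound on $\epsilon^-$ applies to any way of training the readout, on any amount of data.

**Motivation.** Let $S(x)=\mathbb E\sigma(x+Z)$. For erf, $S(x)=\operatorname{erf}(x/\sqrt3)$. Put
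$$\mathcal F^1_V=\operatorname{span}\{S(u\kappa)\}_{u\in V},\qquad \mathcal F_V^2=\operatorname{span}\{S(u\kappa),\,\kappa S'(u\kappa)\}_{u\in V},\qquad D_r(V)=\operatorname{dist}(\sigma_\star,\mathcal F^r_V)^2 .$$
The replica analysis of [1, Sections 4.3–4.4] places the optimally regularized sRF error at $\alpha_0=\infty$ between $D_2(V)$ and $D_1(V)$. We ask how small $D_1$, $D_2$ and $\epsilon^\pm$ can be when $|V|\le k$.

**Further related works.** *One gradient step.* Ba et al. [2] bound the error in terms of the best single smoothed neuron. Dandi et al. [3] show that the predictor is essentially affine in directions orthogonal to the spike. The term $\alpha_0^{-1/2}$ in Result 3.4 comes from their obstruction. The closest rigorous work is [4], which gives a deterministic equivalent for a fixed vocabulary and batches of size $d^{1+\varepsilon}$. Other works treat random biases [5], polynomial features [6, 7], the updated kernel [8] and a second step [9]. To our knowledge, none determines the optimal error as a function of $k$.

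*Exponential sums.* Our problem reduces to approximation by real exponentials, where the use of Blaschke products is classical [10]. Müntz–Jackson theorems give worst-case rates up to constants [11]. Borwein and Erdélyi [12] proved a Bernstein inequality whose constant is linear in the number of exponentials, which suggests the exponent in Result 3.3. Stefánsson [13] obtained oscillatory asymptotics for Müntz orthogonal polynomials with regularly growing exponents. We need a local statement that has the exact constant and is uniform over all exponents.

## 3 Main Technical Results

### 3.1 The resolution of a vocabulary

We view odd functions of $\kappa$ as functions of $t=\kappa^2$, whose density is $\varpi(t)=e^{-t/2}/\sqrt{2\pi t}$.

**Definition 3.1 (Resolution).** For a letter $u$, let $s_u=\frac14+\frac{u^2}3$. Define
$$\tau_V(\xi)=\sum_{u\in V}\frac{2s_u}{s_u^2+\xi^2},\qquad \Omega_V(t)=\inf\{\xi\ge0:\tau_V(\xi)\le t\}.$$

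Thus $\Omega_V(t)$ solves $\tau_V(\Omega)=t$ whenever a solution exists. Since $s^2+\xi^2\ge2s\xi$, every vocabulary obeys
$$\Omega_V(t)\le |V|/t.\tag{1}$$

To measure the local frequency content of the link, fix disjoint bounded intervals $I_l=(t_l^-,t_l^+)$, $1\le l\le L$, with $t_l^->0$. Fix windows $\chi_l\in C_c^\infty(I_l)$ with values in $[0,1]$. With $\hat\psi(\xi)=\int e^{-i\xi t}\psi(t)\,dt$, set
$$g(t)=\sigma_\star(\sqrt t)\sqrt{\varpi(t)},\qquad A_l(\Omega)=\frac1{2\pi}\int_{|\xi|>\Omega}|\widehat{\chi_lg}(\xi)|^2d\xi .$$

**Result 3.1 (Resolution law).** Let $\sigma=\operatorname{erf}$, $r\in\{1,2\}$ and $N\ge1$. There is a constant $C$, depending only on $N$, the link, the intervals and the windows, such that the following hold.

(a) For every $V$ and all $\Omega_l\ge\max\{1,\Omega_V(t_l^-/r)\}$,
$$\sqrt{D_r(V)}\ \ge\ \Big(\sum_lA_l(\Omega_l)\Big)^{1/2}-C\big(\min_l\Omega_l\big)^{-N}.$$

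(b) Suppose $(1-\sum_l\chi_l(\kappa^2))\sigma_\star(\kappa)$ is smooth, with each derivative bounded. For every $V\subset(0,\infty)$,
$$\sqrt{D_r(V)}\ \le\ \Big(\sum_lA_l\big(\Omega_V(t_l^+/r)\big)\Big)^{1/2}+C\,\tau_V(0)^{-N}.$$

Near $t$, the space $\mathcal F_V^r$ therefore behaves as a low-pass filter with cutoff $\Omega_V(t/r)$.

### 3.2 From the spiked model to the trained network

A finite batch shrinks the letters. Define the effective vocabulary $V'$ by
$$u'=u\Big(1+\frac{2\Gamma u^2}{3\alpha_0}\Big)^{-1/2},\qquad \Gamma=\frac{(h_1^2+\check h^2)h_2^\star}{(h_1h_1^\star)^2}.$$

**Result 3.2 (The trained network).** Let $\sigma=\operatorname{erf}$. For every $V$, $\alpha_0\ge1$ and $\alpha,\beta>0$:

(a) $\epsilon^-\ge D_2(V')$.

(b) For all $\Omega_l\ge\max\{1,\Omega_{V'}(t_l^-)\}$, with $C$ depending on the same data as in Result 3.1,
$$\sqrt{\epsilon^-}\ \ge\ \Big(\sum_lA_l(\Omega_l)\Big)^{1/2}-C\sqrt{1+\beta}\,\big(\min_l\Omega_l\big)^{-N}.$$

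(c) $\limsup_{\alpha_0\to\infty}\epsilon^+\le D_1(V)$ and $\limsup_{\alpha_0,\alpha,\beta\to\infty}\epsilon^+\le D_2(V)$.

Part (b) uses the cutoff of $\mathcal F^1_{V'}$. At a fixed width ratio, the second function of each letter is too costly to improve the resolution.

### 3.3 The optimal test error with $k$ letters

**Assumption 3.2 (Breakpoints of order $m$).** There are points $0<\kappa_1<\dots<\kappa_L$ such that $\sigma_\star$ is smooth off $\{\pm\kappa_l\}$, with each derivative bounded. Its derivatives of order less than $m$ are continuous. Its $m$-th derivative jumps by $J_l\ne0$ at $\kappa_l$.

For a finitely supported probability measure $\nu$ on $(0,\infty)$, let $\tau_\nu(\xi)=\int\frac{2s}{s^2+\xi^2}\nu(ds)$, and define $\Omega_\nu$ as in Definition 3.1. Put
$$q=2m+1,\qquad c_l=\frac{2\varphi(\kappa_l)J_l^2}{q\pi(2\kappa_l)^q},\qquad C_\star=\inf_\nu\sum_lc_l\,\Omega_\nu(\kappa_l^2)^{-q}.$$

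**Result 3.3 (Optimal error).** Let $\sigma=\operatorname{erf}$ and let Assumption 3.2 hold. Then $0<C_\star<\infty$. As $k\to\infty$,
$$\inf_{|V|\le k}D_r(V)\sim C_\star(rk)^{-q}\qquad(r=1,2).$$
For both signs, and for any fixed $\alpha,\beta$ in the first formula,
$$\inf_{|V|\le k,\ \alpha_0}\epsilon^\pm\sim C_\star k^{-q},\qquad \inf_{|V|\le k,\ \alpha_0,\alpha,\beta}\epsilon^\pm\sim C_\star(2k)^{-q}.$$
The infima include the learning rate and the proportions of the letters. For one pair of breakpoints,
$$C_\star=\frac{2\varphi(\kappa_1)J_1^2}{q\pi}\Big(\frac{\kappa_1}2\Big)^q.$$

**Result 3.4 (Finite batch).** Let $\sigma=\operatorname{erf}$ and let Assumption 3.2 hold with $m=0$. For all $k\ge1$, $\alpha_0\ge1$ and $\alpha,\beta>0$,
$$\inf_{|V|\le k}\epsilon^\pm\asymp\frac1k+\frac1{\sqrt{\alpha_0}},$$
with constants depending only on $\sigma_\star$.

## 4 Discussion of Main Results

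### 4.1 Which bound describes the network?

Take the clipped link $\sigma_\star(\kappa)=\max(-1,\min(\kappa,1))$. At fixed $\alpha$ and $\beta$, the optimal error is
$$(1+o(1))\frac{\varphi(1)}{12\pi k^3}.$$
This is the optimized upper bound of [1]. The optimized lower bound is eight times smaller. Since $N$ is arbitrary in Result 3.2(b), no width ratio polynomial in $k$ closes any fixed part of that gap.

### 4.2 Which vocabularies are good?

The first three examples use Assumption 3.2.

*Bounded letters lose a square root.* Suppose the letters lie in a fixed interval $(0,U]$ and their mean square tends to $\bar u^2$. Then $\tau_V(0)\asymp k$ and $\Omega_V(t)^2\sim2k(\frac14+\frac{\bar u^2}3)/t$. Result 3.1 and (C.1), with shrinking windows, give
$$D_1(V)\sim\frac{2\sum_l\varphi(\kappa_l)J_l^2}{q\pi}\Big(2k\big(1+\tfrac43\bar u^2\big)\Big)^{-q/2}.$$
At a given mean square, spreading the letters apart has no effect to leading order.

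*Integer letters do not converge.* For $V=\{-k,\dots,k\}$, we have $\tau_V(\xi)\to0$ as $\xi\to\infty$, uniformly in $k$. Result 3.1(a) then gives $\inf_kD_2(V)>0$, in line with Müntz's theorem.

*Optimal letters can be nearly equal.* For one pair of breakpoints, the construction in Appendix C for $r=1$ puts all but $\lceil\sqrt k\rceil$ letters at $(1+o(1))\sqrt{3k}/\kappa_1$. Its learning rate $\bar\eta$ grows like $\sqrt k$.

*Tuning cannot exploit isolated singularities.* Let the link be smooth, with bounded derivatives, outside a compact subset of $\mathbb R\setminus\{0\}$. Take one window equal to $1$ near the squares of that set. For any $\varrho>0$, the optimal error is $O(k^{-\varrho})$ if and only if $A_1(\Omega)=O(\Omega^{-\varrho})$. Necessity follows from (1) and the lower bounds. Sufficiency follows from the construction in Appendix C with $\nu=\delta_{1/t_1^+}$. Letters tuned to the target thus achieve the same polynomial rates as Fourier truncation.

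### 4.3 The role of the activation

**Result 4.1 (Other activations).**

(a) For every $\varepsilon>0$ and $N\ge3$, there is a smooth odd $\sigma$ with $\|\sigma-\operatorname{erf}\|_{C^N}\le\varepsilon$ such that, for every link as in Section 2 and all $\alpha,\beta$,
$$\inf_{|V|=2}D_1(V)=\inf_{|V|=2,\ \alpha_0}\epsilon^+=0.$$

(b) For $\sigma=\tanh$ and the uniform initialization $V=\{1\}$, some link has $D_2(V)>0$ although $\epsilon^+\to0$ as $\alpha_0,\alpha,\beta\to\infty$.

Part (a), in the spirit of [17], shows that regularity assumptions of finite order on $\sigma$ cannot yield Result 3.3. Part (b) shows that Result 3.2(a) is not automatic. The step changes the preactivation variances, an effect also studied in [7]. Here the relevant change is proportional to $\theta\cdot w_i$, and it survives at infinite batch ratio.

## Conclusion

For erf networks after one gradient step, we found the exact value of a $k$-letter readout initialization on links with finitely many nonzero breakpoints. This also identifies when each bound of [1] is attained. Our limits take $d\to\infty$ first, and we make no claim about how large $d$ must be in terms of $k$. That dependence, and the optimal rate for tanh, are not settled here.

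## A Derivation of Result 3.1

Constants in this appendix never depend on the exponents, their number, or the frequency $\xi$. The integer $N$ is arbitrary and may change between lines.

### A.1 An all-pass filter

Let $s_1,\dots,s_n\ge\frac18$, with repetitions allowed. Let $\mathcal E$ be the complex span of the functions $t^je^{-st}$ on $(0,\infty)$, where $j$ is less than the multiplicity of $s$. Set
$$B(z)=\prod_j\frac{z-s_j}{z+s_j},\qquad \tau(\zeta)=\sum_j\frac{2s_j}{s_j^2+\zeta^2}.$$
The Fourier multiplier $\mathcal B$ with symbol $B(i\zeta)$ is unitary on $L^2(\mathbb R)$ and on $H^1(\mathbb R)$. Its inverse has symbol $\pm e^{i\Theta(\zeta)}$, where $\Theta'=\tau$.

By partial fractions, $\mathcal B\phi=\phi+K*\phi$, where $K$ vanishes for $t<0$ and belongs to $\mathcal E$ for $t>0$. Two properties follow for $\phi\in L^2$.

- **(P1)** If $\phi$ vanishes for $t>0$, then $\mathcal B\phi$ restricted to $t>0$ lies in $\mathcal E$. Indeed, $\mathcal E$ is finite-dimensional and invariant under left shifts.
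- **(P2)** If $\phi$ vanishes for $t<t_0$, where $t_0\ge0$, then so does $\mathcal B\phi$, and $\int h\,\mathcal B\phi=0$ for all $h\in\mathcal E$. Indeed, the Laplace transform of $\mathcal B\phi$ is $B$ times that of $\phi$.

The next lemma says that $\mathcal B^{-1}$ moves frequency $\xi$ to the left by $\tau(\xi)$.

**Lemma A.1.** Fix $0<\delta\le1$.

(i) Fix $\chi\in C_c^\infty(0,\infty)$ and let $\psi=\chi e^{i\xi t}$. If $\tau(\xi)\le\min\operatorname{supp}\chi-3\delta$, then
$$\|\mathcal B^{-1}\psi\|_{H^1(-\infty,\delta)}\le C(1+|\xi|)^{-N}.$$
If $\tau(\xi)\ge\max\operatorname{supp}\chi+3\delta$, the same bound holds in $H^1(-\delta,\infty)$.

(ii) There is a Schwartz seminorm $|\cdot|_N$, depending only on $N$, such that $\|\mathcal B^{-1}\psi\|_{H^1(-1,\infty)}\le\tau(0)^{-N}|\psi|_N$ for all Schwartz functions $\psi$.

*Proof.* Leibniz's rule applied to $2s/((s+i\zeta)(s-i\zeta))$ gives
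$$|\tau^{(j)}(\zeta)|\le C_j\,\tau(\zeta)(1+|\zeta|)^{-j}.\tag{A.1}$$
Let $\Phi$ be smooth and supported in a bounded interval $J$. Let $x\in\mathbb R$ and $X,\ell\ge1$. Suppose that on $J$
$$|\Phi^{(j)}|\le C_j\ell^{-j},\qquad 1+|\zeta|\ge\ell,\qquad |x+\tau(\zeta)|\ge c\,(X+\tau(\zeta)).$$
By (A.1), the $j$-th derivative of $1/(x+\tau)$ is then $O(X^{-1}\ell^{-j})$. Integrating by parts $N$ times yields
$$\Big|\int\Phi(\zeta)e^{i(x\zeta+\Theta(\zeta))}d\zeta\Big|\le C|J|(X\ell)^{-N}.\tag{A.2}$$
Fix a smooth bump $\Phi_0$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

(i) By unitarity we may assume $|\xi|$ is large. Take $\ell=|\xi|^{1/2}$ and $\Phi(\zeta)=\Phi_0((\zeta-\xi)/\ell)$. The part of $\psi$ with transform $(1-\Phi)\hat\chi(\cdot-\xi)$ has $H^1$ norm $O(|\xi|^{-N})$, and so does its image. The image of the other part is
$$\pm\frac1{2\pi}\int\psi(t')\int\Phi(\zeta)e^{i((t-t')\zeta+\Theta(\zeta))}d\zeta\,dt'.$$
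On $\operatorname{supp}\Phi$, (A.1) gives $\tau(\zeta)=(1+O(1/\ell))\tau(\xi)$. Let $t'\in\operatorname{supp}\chi$.

In the first case, $\tau(\zeta)$ is bounded and $t'-t-\tau(\zeta)\ge\delta+(\delta-t)$ for $t\le\delta$. In the second, $\tau(\zeta)\ge\delta$ and $t-t'+\tau(\zeta)\ge(t+\delta)+c\tau(\zeta)$ for $t\ge-\delta$. In both cases (A.2) applies with $x=t-t'$ and $X=1+|t|$. A derivative in $t$ costs a factor $O(|\xi|)$. Integrating in $t$ proves (i).

(ii) We may assume $M=\tau(0)$ is large. Frequencies above $M^{1/4}$ contribute $O(M^{-N})$ times a seminorm. For $|\zeta|\le2M^{1/4}$ we have $\tau(\zeta)\ge M/(1+64\zeta^2)\ge c\sqrt M$. Apply (A.2) to $\Phi=\hat\psi\,\Phi_0(\cdot/M^{1/4})$ and to $\zeta\Phi$, with $\ell=1$, $x=t\ge-1$ and $X=|t|+\sqrt M$. ∎

For an odd function $F$, write $\mathsf F(t)=F(\sqrt t)$, so that $\|F\|^2=\int_0^\infty|\mathsf F|^2\varpi$. For $s_0$ near $\frac14$, define
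$$TF(t)=F'(\sqrt t)e^{-s_0t}=2\sqrt t\,e^{-s_0t}\,\mathsf F'(t).$$
Take the exponents $s_0+u^2/3$, $u\in V$, each listed $r$ times. Then $T$ maps the complexification of $\mathcal F_V^r$ into $\mathcal E$, and onto $\mathcal E$ if $V\subset(0,\infty)$.

The logarithm of $2s/(s^2+\xi^2)$ is $1$-Lipschitz in $\log s$. Hence $\tau/(r\tau_V)\to1$ as $s_0\to\frac14$, uniformly in $V$ and $\xi$.

### A.2 The lower bound

**Lemma A.2.** Fix $\chi\in C_c^\infty(I_l)$. There is $\delta>0$, independent of $V$, such that for $F\in\mathcal F_V^r$ and $|\xi|\ge\max\{1,\Omega_V(t_l^-/r)\}$,
$$\Big|\int\chi e^{i\xi t}\,\mathsf F\,dt\Big|\le C|\xi|^{-N}\|F\|_\delta,\qquad \|F\|_\delta^2:=\int_{\delta/2}^\infty|\mathsf F|^2\varpi .$$

*Proof.* We have $r\tau_V(\xi)\le t_l^-<\min\operatorname{supp}\chi$. So we can fix $s_0>\frac14$ and $\delta$ such that the first case of Lemma A.1(i) applies to $\psi=\chi e^{i\xi t}$.

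Let $\vartheta$ be smooth, equal to $0$ for $t\le\delta/2$ and to $1$ for $t\ge\delta$. Put $e=\psi-\mathcal B(\vartheta\mathcal B^{-1}\psi)$. Then $\|e\|_{H^1}\le C|\xi|^{-N}$. By (P2), $e$ vanishes for $t\le\delta/2$ and
$$\int\psi\,TF=\int e\,TF=-\int\big(2\sqrt t\,e^{-s_0t}e(t)\big)'\,\mathsf F(t)\,dt .$$
Since $s_0>\frac14$, Cauchy–Schwarz bounds this by $C|\xi|^{-N}\|F\|_\delta$.

Replacing $\chi$ by $\chi^{(j)}e^{s_0t}/(2\sqrt t)$ gives the same bound for each $\int\chi^{(j)}e^{i\xi t}\mathsf F'$. To finish, iterate $N$ times the identity
$$\int\chi e^{i\xi t}\mathsf F=\frac i\xi\int e^{i\xi t}(\chi\mathsf F'+\chi'\mathsf F).\qquad∎$$

Disjointness of the windows, Plancherel's theorem and the triangle inequality give, for any odd $F$,
$$\|\sigma_\star-F\|\ge\Big(\sum_lA_l(\Omega_l)\Big)^{1/2}-\Big(\sum_l\frac1{2\pi}\int_{|\xi|>\Omega_l}\big|\widehat{\chi_l\sqrt\varpi\,\mathsf F}\big|^2\Big)^{1/2}.\tag{A.3}$$
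Let $F$ be the projection of $\sigma_\star$ onto $\mathcal F_V^r$, so that $\|F\|\le\|\sigma_\star\|$. Lemma A.2 with $\chi=\chi_l\sqrt\varpi$ proves Result 3.1(a).

### A.3 The upper bound

Now take $s_0<\frac14$. Let $f$ be odd and smooth, with each derivative bounded. A smooth even function is a smooth function of $\kappa^2$ (Whitney's theorem), so $Tf$ extends to a Schwartz function $\psi$ on $\mathbb R$.

Let $\vartheta$ be smooth, equal to $0$ for $t\le-\delta$ and to $1$ for $t\ge0$. By (P1), $\mathcal B((1-\vartheta)\mathcal B^{-1}\psi)$ equals $TF$ on $t>0$ for some $F$ in the complexified $\mathcal F_V^r$. Sobolev embedding gives
$$\sup_{t>0}|Tf-TF|\le C\|\vartheta\mathcal B^{-1}\psi\|_{H^1}.$$
Integrating from $0$ gives $|f-F|(\kappa)\le|\kappa|e^{s_0\kappa^2}\sup|Tf-TF|$. The function $|\kappa|e^{s_0\kappa^2}$ has finite Gaussian $L^2$ norm, so
$$\operatorname{dist}(f,\mathcal F_V^r)\le C\|\mathcal B^{-1}\psi\|_{H^1(-\delta,\infty)}.\tag{A.4}$$
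By Lemma A.1(ii), the smooth part $(1-\sum_l\chi_l(\kappa^2))\sigma_\star$ is therefore within $C\tau_V(0)^{-N}$ of $\mathcal F_V^r$.

Choose $\tilde\chi_l\in C_c^\infty(I_l)$ with values in $[0,1]$ and equal to $1$ on $\operatorname{supp}\chi_l$. Let $f_{l,\xi}$ be the odd function with $\mathsf f_{l,\xi}=\varpi^{-1/2}\tilde\chi_le^{i\xi t}$. Then $Tf_{l,\xi}$ equals $e^{i\xi t}$ times a combination, with coefficients $1$ and $i\xi$, of two fixed functions in $C_c^\infty(I_l)$.

If $|\xi|<\Omega_V(t_l^+/r)$, then $r\tau_V(\xi)>t_l^+$. For suitable fixed $s_0$ and $\delta$, the second case of Lemma A.1(i) applies. Together with (A.4), it bounds $\operatorname{dist}(f_{l,\xi},\mathcal F_V^r)$ by a constant times any negative power of $1+|\xi|$. Part (ii) bounds the same distance by $C\tau_V(0)^{-2N}$ times a fixed power of $1+|\xi|$. The geometric mean of these bounds gives
$$\operatorname{dist}(f_{l,\xi},\mathcal F_V^r)\le C\tau_V(0)^{-N}(1+|\xi|)^{-2}.\tag{A.5}$$

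In the variable $t$, the remaining part of the link is $\sum_l\varpi^{-1/2}\tilde\chi_l\cdot\chi_lg$. Split each $\chi_lg$ at frequency $\Omega_V(t_l^+/r)$. The low part contributes an integral of $f_{l,\xi}$ against the bounded function $\widehat{\chi_lg}/2\pi$. By (A.5), it is within $C\tau_V(0)^{-N}$ of $\mathcal F^r_V$.

After multiplication by $\varpi^{-1/2}\tilde\chi_l$, the high parts have disjoint supports and total squared norm at most $\sum_lA_l(\Omega_V(t_l^+/r))$. Taking the real part of the approximant proves Result 3.1(b). ∎

## B Derivation of Result 3.2

Sections B.1 and B.3 hold for any odd, bounded $\sigma$ with three bounded derivatives and $h_1\ne0$. We write $O_*(\varepsilon)$ for a variable whose $L^j$ norm is at most $C_j\varepsilon$ for every finite $j$, where $C_j$ depends only on $j$, $\sigma$ and $\sigma_\star$.

### B.1 The first layer after the step

For bounded $U:\mathbb R^d\to\mathbb R$, put $G_U=n_0^{-1}\sum_\mu U(x^\mu)x^\mu$ and $\bar G_U=\mathbb E[U(x)x]$. Bessel's inequality gives $\|\bar G_U\|\le\|U\|$. For uniformly bounded $U,U'$ and a fixed unit vector $e$,
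$$e\cdot G_U=e\cdot\bar G_U+O_*(d^{-1/2}),\qquad G_U\cdot G_{U'}=\bar G_U\cdot\bar G_{U'}+\frac{\mathbb E[UU']}{\alpha_0}+O_*(d^{-1/2}).\tag{B.1}$$

The first estimate is the moment inequality for independent sums. For the second, let $X_\mu,X'_\mu$ be the centred summands. Terms linear in them are covered by the first estimate. The diagonal terms satisfy $X_\mu\cdot X_\mu'=d\,(UU')(x^\mu)+O_*(\sqrt d)$ and produce the term in $1/\alpha_0$. Finally, $\sum_\mu X_\mu\cdot\sum_{\mu'<\mu}X'_{\mu'}$ is a martingale with increments $O_*(\sqrt{n_0d})$. By Burkholder's inequality, it and its symmetric counterpart contribute $O_*(\sqrt d/n_0)$.

Following [1–3], let
$$\check v=G_y,\qquad \Delta_i=G_{y(\sigma'(w_i\cdot x)-h_1)},\qquad \eta_i=u_i/(h_1h_1^\star).$$
Given $x$, $f_0(x)$ is an average of $p$ independent, centred, bounded variables, so it is $O_*(p^{-1/2})$. The data matrix has operator norm $O_*(\sqrt{n_0})$. Hence, with the error measured in Euclidean norm,
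$$w_i^{(1)}=w_i+\eta_i\big(h_1\check v+\Delta_i+O_*(p^{-1/2})\big).\tag{B.2}$$

Apply (B.1) conditionally on the initial rows. Orthonormalizing $\theta,w_i,w_j$ moves them by $O_*(d^{-1/2})$, and changes the relevant functions $U$ by the same order in $L^2$. For orthonormal vectors the expectations factorize. Thus, up to $O_*(d^{-1/2})$,
$$\theta\cdot\check v=h_1^\star,\qquad\|\check v\|^2=h_1^{\star2}+\frac{h_2^\star}{\alpha_0},\qquad\|\Delta_i\|^2=\frac{\check h^2h_2^\star}{\alpha_0},\tag{B.3}$$
and all other inner products between distinct vectors among $\theta,\check v,(w_i),(\Delta_i)$ vanish.

Let $\mathcal G$ be the event that all these $O(p^2)$ error terms, and those in (B.2), are at most $d^{-2/5}$. Markov's inequality with a high moment gives $\mathbb P(\mathcal G)\to1$.

### B.2 Lower bounds for every readout

Let $\sigma=\operatorname{erf}$ and work on $\mathcal G$, with $d$ large. Constants denoted $c$ and $C$ do not depend on $V$, $\alpha_0$ or $\beta$. Define
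$$z_i=\frac{w_i^{(1)}}{(\frac12+\|w_i^{(1)}\|^2)^{1/2}},\qquad\rho_i=\theta\cdot z_i,\qquad\bar\rho_i=\frac{u_i}{(\frac32+u_i^2(1+\Gamma/\alpha_0))^{1/2}}.$$
Put $\delta_d=d^{-1/2}+p^{-1/2}$. By (B.2) and (B.3),
$$\theta\cdot w_i^{(1)}=u_i+(1+|u_i|)O_*(\delta_d),\qquad \|w_i^{(1)}\|^2=1+u_i^2(1+\Gamma/\alpha_0)+(1+u_i^2)O_*(\delta_d).$$
Consequently $|\rho_i-\bar\rho_i|\le Cd^{-2/5}$, and
$$Y^2:=\sum_i(\rho_i-\bar\rho_i)^2\quad\text{satisfies}\quad\mathbb E[Y^2\mathbf 1_{\mathcal G}]\le C(1+\beta).\tag{B.4}$$

Let $f=\sum_ib_i\operatorname{erf}(w_i^{(1)}\cdot x)$ be the optimal predictor. It is an orthogonal projection of the target, so $\|f\|\le\|\sigma_\star\|$. We bound $b$ through an entrywise power of a Gram matrix, an idea used in [14].

Let $\Pi$ be the projection onto $\check v^\perp$. By (B.2) and (B.3), $\Pi z_i\cdot\Pi z_j=O(d^{-2/5})$ for $i\ne j$, while
$$\|\Pi z_i\|^2=\frac{1+\eta_i^2\check h^2h_2^\star/\alpha_0}{\frac32+u_i^2(1+\Gamma/\alpha_0)}+o(1)\ \ge\ c(1-\bar\rho_i^2).$$
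Two erf neurons have $L^2$ inner product $\frac2\pi\arcsin(z_i\cdot z_j)$ [15]. The Taylor coefficients of $\arcsin$ are nonnegative, so keeping only the cubic term gives
$$\|f\|^2\ge\frac1{3\pi}\Big\|\sum_ib_i(\Pi z_i)^{\otimes3}\Big\|^2\ge c\sum_ib_i^2(1-\bar\rho_i^2)^3.\tag{B.5}$$
The last step uses diagonal dominance, since $pd^{-6/5}\to0$. In particular $\|b\|_1=O(\sqrt d)$.

Let $\omega(\rho)=\rho/\sqrt{2(1-\rho^2)}$ and $\omega_i=\omega(\bar\rho_i)=u_i'/\sqrt3$. Gaussian integration gives
$$F(\kappa):=\mathbb E[f\mid\kappa]=\sum_ib_i\operatorname{erf}(\omega(\rho_i)\kappa).$$
By Jensen's inequality, $\min_aR(a)\ge\|\sigma_\star-F\|^2$. Expanding each term at $\bar\rho_i$ gives $F=F_1+F_2+F_3$, where
$$F_1=\sum_ib_i\operatorname{erf}(\omega_i\kappa),\qquad F_2=\frac2{\sqrt\pi}\sum_ib_i(\rho_i-\bar\rho_i)\,\omega'(\bar\rho_i)\,\kappa e^{-\omega_i^2\kappa^2},$$
and $\|F_3\|=O(\|b\|_1d^{-4/5})=o(1)$. Since $F_1+F_2\in\mathcal F^2_{V'}$, part (a) follows.

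For part (b), note that $\omega'(\rho)=2^{-1/2}(1-\rho^2)^{-3/2}$ and $(1-\bar\rho_i^2)^{-1}=1+2\omega_i^2$. By (B.5) and Cauchy–Schwarz,
$$\mathsf F_2(t)=\sum_i\tilde b_i\,(1+2\omega_i^2)^3\sqrt t\,e^{-\omega_i^2t},\qquad\sum_i|\tilde b_i|\le CY .$$
Uniformly in $\omega$, the functions $(1+2\omega^2)^3\sqrt t\,e^{-\omega^2t}$ are bounded in $\|\cdot\|_\delta$ and in $C^N(I_l)$. Therefore
$$|\widehat{\chi_l\sqrt\varpi\,\mathsf F_2}(\xi)|\le CY|\xi|^{-N},\qquad\|F_1\|_\delta\le\|F\|+\|F_2\|_\delta+o(1)\le C(1+Y).$$
Apply Lemma A.2 to $F_1\in\mathcal F^1_{V'}$, and then (A.3) to $F_1+F_2$. On $\mathcal G$ we obtain
$$\sqrt{\min_aR(a)}\ge\Big(\sum_lA_l(\Omega_l)\Big)^{1/2}-C(1+Y)\big(\min_l\Omega_l\big)^{-N}-o(1).$$
Taking expectations and using (B.4) and Jensen's inequality proves (b).

### B.3 Upper bounds for ridge regression

We first recall a leave-one-out bound of the type in [16]. For any $a$ that does not depend on the second batch,
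$$\mathbb ER(\hat a_\lambda)\le\Big(1+\frac{\|\sigma\|_\infty^2}\lambda\Big)^2\,\mathbb E\Big[R(a)+\frac{\lambda\|a\|^2}{n_1+1}\Big].\tag{B.6}$$
To see this, fit ridge regression on $n_1+1$ samples. The feature vectors have norm at most $\|\sigma\|_\infty$. By the Sherman–Morrison formula, each leave-one-out residual is at most $1+\|\sigma\|_\infty^2/\lambda$ times the fitted residual in absolute value. The sum of squared fitted residuals is at most the objective at $a$. Exchangeability gives (B.6).

Fix real coefficients $P_u,Q_u$ for $u\in V$. On the $p_u$ neurons with letter $u$, choose $a_i=\sqrt p\,b_i$ with
$$b_i=\frac{P_u+Q_u(d-1)\,\theta\cdot w_i}{p_u}.$$
Implicit constants may now depend on $V$, its proportions and these coefficients. We have $\mathbb E\|b\|^2=o(1)+O(|Q|^2/\beta)$, so the penalty in (B.6) is $o(1)+O(\lambda|Q|^2/\alpha)$.

Let $G(w)=G_{y\sigma'(w\cdot x)}$ and $\tilde w=w+uG(w)/(h_1h_1^\star)$. The errors below are in $L^2$ over all the randomness.

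By (B.2), replacing $w_i^{(1)}$ by $\tilde w_i$ changes the network by $o(1)+O(|Q|\beta^{-1/2})$. Given the batch and $x$, the terms are then independent. Replacing their sum by its conditional mean costs the same order. By integration by parts on the sphere, the mean for letter $u$ is
$$P_u\,\mathbb E_w\sigma(\tilde w\cdot x)+Q_u\,\mathbb E_w\big[\sigma'(\tilde w\cdot x)\,\partial_e\tilde w\cdot x\big],\qquad e=\theta-(\theta\cdot w)w .$$

Both $G(w)$ and $\partial_eG(w)=n_0^{-1}\sum_\mu y^\mu\sigma''(w\cdot x^\mu)(e\cdot x^\mu)x^\mu$ are within $O_*(\alpha_0^{-1/2})$ of their means over the batch. Orthonormalizing $\theta$ and $w$ as before, these means are $h_1h_1^\star\theta$ and $h_1^\star\,\mathbb E[\sigma'''(Z)]\,w$, up to $O_*(d^{-1/2})$.

At a cost $o(1)+O(\alpha_0^{-1/2})$, we may therefore replace $\tilde w$ by $w+u\theta$ and $\partial_e\tilde w$ by $\theta+c_\sigma uw$, where $c_\sigma=S'''(0)/S'(0)$. Given $x$, the variable $w\cdot x$ is asymptotically standard Gaussian. The network is thus within $o(1)+O(\alpha_0^{-1/2}+|Q|\beta^{-1/2})$ of
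$$\sum_{u\in V}\Big\{P_uS(u\kappa)+Q_u\big[\kappa S'(u\kappa)+c_\sigma uS''(u\kappa)\big]\Big\}.\tag{B.7}$$

Taking $Q=0$ and $\lambda\to\infty$ in (B.6) proves the first claim of (c), for every $\sigma$ allowed in this section.

For erf, $S''(x)=-\frac23xS'(x)$ and $c_\sigma=-\frac23$. The bracket in (B.7) is then $(1+\frac49u^2)\kappa S'(u\kappa)$, so (B.7) ranges over all of $\mathcal F_V^2$. Taking $\lambda=\sqrt\alpha$ proves the second claim. ∎

## C Derivation of Results 3.3 and 3.4

### C.1 The optimal constant

For small $\delta>0$, take $t_l^\pm=(1\pm\delta)\kappa_l^2$ and windows equal to $1$ near $\kappa_l^2$. The $m$-th derivative of $\chi_lg$ jumps by $J_l(2\kappa_l)^{-m}\sqrt{\varphi(\kappa_l)/\kappa_l}$. Integration by parts shows that $|\widehat{\chi_lg}(\xi)|$ equals the size of this jump times $|\xi|^{-m-1}$, up to $O(|\xi|^{-m-2})$. Hence
$$A_l(\Omega)\sim c_l\Omega^{-q}\qquad(\Omega\to\infty).\tag{C.1}$$

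If $\nu'$ is the image of $\nu$ under $s\mapsto s/\vartheta$, then $\Omega_{\nu'}(\vartheta t)=\Omega_\nu(t)/\vartheta$. So for every $\vartheta>0$,
$$\inf_\nu\sum_lc_l\,\Omega_\nu(\vartheta\kappa_l^2)^{-q}=\vartheta^qC_\star.\tag{C.2}$$
Also $\Omega_\nu(t)\le1/t$, with equality for the point mass at $1/t$. This gives $C_\star>0$ and the formula for $L=1$. The point mass at $\kappa_L^{-2}$ shows that $C_\star<\infty$.

*Lower bounds.* Adding letters only increases $\Omega_V$, so suppose $|V|=k$. If $\nu$ is the empirical law of $s_u/k$, then $\Omega_V=k\Omega_\nu$.

Apply Result 3.1(a) with $\Omega_l=\max\{\sqrt k,\Omega_V(t_l^-/r)\}$ and $N>q$. The remainder is $o(k^{-q/2})$. If some $\Omega_l$ equals $\sqrt k$, then $\sum_lA_l(\Omega_l)\ge ck^{-q/2}$, which is more than needed. Otherwise (C.1) and (C.2) give, uniformly in $V$,
$$D_r(V)\ge(1-o(1))(1-\delta)^qC_\star(rk)^{-q}.$$
The same argument applied to $V'$ and Result 3.2(b) gives this bound with $r=1$ for $\epsilon^-$ at fixed $\beta$. Result 3.2(a) gives it with $r=2$ for all $\beta$.

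*Upper bounds.* Choose $\nu$ nearly optimal in (C.2) for $\vartheta=(1+\delta)/r$. Take $\lceil\sqrt k\rceil$ distinct letters in $(0,1)$, which ensures $\tau_V(0)\ge\sqrt k$. Choose the remaining letters positive and distinct, so that the values $s_u/k$ approach the atoms of $\nu$ in the prescribed proportions.

Then $\tau_V(k\xi)\to\tau_\nu(\xi)$ for each $\xi>0$. Since $\tau_\nu$ is strictly decreasing, $\Omega_V(t_l^+/r)/k\to\Omega_\nu(t_l^+/r)>0$. Result 3.1(b) and (C.1) give
$$\limsup_{k\to\infty}k^qD_r(V)\le\sum_lc_l\,\Omega_\nu(t_l^+/r)^{-q}.$$
Result 3.2(c) transfers this to $\epsilon^+$. Optimizing over $\nu$ and letting $\delta\to0$ proves Result 3.3. ∎

### C.2 Finite batch

Let $m=0$ and $v=\check v/\|\check v\|$. By (B.3), $\theta\cdot v\to\gamma\in(0,1)$, where $1-\gamma^2=h_2^\star/(h_2^\star+\alpha_0h_1^{\star2})$. Put $\varsigma=\sqrt{1-\gamma^2}\asymp\alpha_0^{-1/2}$.

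*Lower bound.* Apply Results 3.1(a) and 3.2(a) with $\Omega_l=Kk$, where $K$ is a large constant. By (1) and (C.1), $\epsilon^-\ge c/k$ for every $k$.

For the second term we reprove the obstruction of [3] in our setting. Let $v'$ be the unit vector along $\Pi\theta$. On $\mathcal G$ we have $w_i^{(1)}\cdot v'=O(d^{-2/5})$ and $\|b\|_1=O(\sqrt d)$. With the other coordinates held fixed, the optimal network is therefore affine in $v'\cdot x$, up to $o(1)$ in $L^2$. Hence
$$\epsilon^-\ge\mathcal Q(\gamma):=\int\varphi(s)\min_{A,B\in\mathbb R}\mathbb E_Z\big(\sigma_\star(\gamma s+\varsigma Z)-A-BZ\big)^2\,ds .$$
The function $\mathcal Q$ is continuous and positive on $(0,1)$. Substituting $\gamma s=\kappa_1+\varsigma s'$ and using Fatou's lemma,
$$\liminf_{\varsigma\to0}\frac{\mathcal Q(\gamma)}\varsigma\ge\varphi(\kappa_1)J_1^2\int\min_{A,B}\mathbb E_Z\big(\mathbf 1_{s'+Z>0}-A-BZ\big)^2\,ds'>0 .$$
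So $\epsilon^-\ge c\,\alpha_0^{-1/2}$ for all $\alpha_0\ge1$.

*Upper bound.* For distinct neurons with the same letter $u$, (B.2) and (B.3) give $z_i\cdot v\to\zeta_u$ and $z_i\cdot z_j\to\zeta_u^2$ for a constant $\zeta_u$. By the arcsine formula, the average of these neurons is within $o(1)$ of $\operatorname{erf}(\omega(\zeta_u)\,v\cdot x)$ in $L^2$. With $\eta_u=u/(h_1h_1^\star)$,
$$\omega(\zeta_u)^2=\frac{\eta_u^2h_1^2(h_1^{\star2}+h_2^\star/\alpha_0)}{3+2\eta_u^2\check h^2h_2^\star/\alpha_0}.$$
As $u$ varies, this takes every value in $[0,c\alpha_0]$.

The vocabulary of Section C.1 with $k'$ letters has squared slopes $u^2/3\le Ck'$. Its functions can therefore be realized along $v$ when $k'=\min\{k,\lfloor c'\alpha_0\rfloor\}$. The required readout has $\|a\|^2=O(1)$ as $d\to\infty$, so (B.6) yields
$$\epsilon^+\le\frac C{k'}+2\,\mathbb E\big(\sigma_\star(\gamma Z'+\varsigma Z)-\sigma_\star(Z')\big)^2\le\frac C{k'}+C\varsigma,$$
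where $Z'$ is an independent standard Gaussian. The last step holds because $\sigma_\star$ is a Lipschitz function plus finitely many steps. If $k'$ is below a fixed constant, use $\epsilon^+\le\|\sigma_\star\|^2$ instead. This proves Result 3.4. ∎

## D Derivation of Result 4.1

(a) We may take $\varepsilon$ small enough to ensure $h_1\ne0$. Let $(g_j)$ be odd functions in $C_c^\infty(\mathbb R)$ such that every tail of the sequence is dense among odd functions in Gaussian $L^2$. Choose $\varepsilon_j>0$ with
$$\sum_j\varepsilon_j\|g_j\|_{C^{N+j}}\le\varepsilon,\qquad\sum_{i>j}\varepsilon_i\|g_i\|_\infty=o(\varepsilon_j).$$
Set $\sigma(x)=\operatorname{erf}(x)+\sum_j\varepsilon_jg_j(x/R_j)$, with $R_j\ge1$ chosen inductively as follows.

Let $S_j$ be the Gaussian smoothing of erf plus the first $j-1$ terms. It is bounded and tends to $\pm1$ at $\pm\infty$. We can therefore choose $R_j$ so large that
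$$\|S_j(R_j\cdot)-\operatorname{sign}\|\le\varepsilon_j/j,\qquad\|g_j'\|_\infty/R_j\le1/j .$$
It follows that $S(R_j\kappa)=\operatorname{sign}(\kappa)+\varepsilon_jg_j(\kappa)+o(\varepsilon_j)$ in $L^2$.

The full activation also tends to $\pm1$, so some $R_j'>R_j$ satisfies $\|S(R_j'\cdot)-\operatorname{sign}\|\le\varepsilon_j/j$. Hence
$$\big\|\varepsilon_j^{-1}\big(S(R_j\cdot)-S(R'_j\cdot)\big)-g_j\big\|\to0 .$$
Density gives $\inf_{|V|=2}D_1(V)=0$. Section B.3 with $Q=0$ gives the claim for $\epsilon^+$.

(b) For tanh, $S'=\operatorname{sech}^2*\varphi$ has a positive Fourier transform, so $c_\sigma<0$.

We claim that $S''\notin\operatorname{span}\{S,\kappa S'\}$. If $S''=AS+B\kappa S'$, letting $\kappa\to\infty$ gives $A=0$. The integrable function $S'$ is then a Gaussian, which contradicts $S'(\kappa)\ge ce^{-2|\kappa|}$.

Take $\sigma_\star=PS+\kappa S'+c_\sigma S''$, with $P$ large enough that $h_1^\star>0$. This link is odd and bounded, and the claim gives $D_2(\{1\})>0$. It has the form (B.7) with $u=1$. Hence (B.6) with $\lambda=\sqrt\alpha$ gives $\epsilon^+\to0$ as $\alpha_0,\alpha,\beta\to\infty$. ∎
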